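\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\bm{\epsilon}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\hCov}{\widehat{\Cov}}

\title[A square-root law for causal discovery]{A square-root law for nonadaptive causal discovery in saturating networks}
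\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many causal models on $p$ variables are identifiable from a logarithmic number of intervention contexts. We ask how many contexts are needed to learn a nonlinear model from finitely many samples. We study the models $\bx=\Lambda\sigma(\bx)+\be$, with a known bounded activation $\sigma$, noise of bounded variance, known intervention targets and no bound on the in-degree. For threshold activations on a directed acyclic graph, and randomized experiments chosen in advance, we show that $k$ contexts and the optimal number $N$ of samples satisfy $k\log(pN)\approx\sqrt p$. This holds up to logarithmic factors, for $k$ between order $\log p$ and $\sqrt p$. Thus logarithmically many contexts identify the model, but need $\exp(p^{1/2-o(1)})$ samples in the worst case. The lower bound holds with independent Gaussian noise and polynomially bounded weights. The upper bound allows any weights and arbitrary latent confounding. With $O(\sqrt p\log p)$ contexts, we give an algorithm with polynomial time and sample size that uses only covariance matrices and also allows feedback cycles. For threshold networks whose nonzero weights are polynomially bounded above and below, polynomial sample size takes $p^{1-o(1)}$ contexts if the targets are deterministic, and $O(p^{\varepsilon})$ contexts, for any $\varepsilon>0$, with two rounds of experiments.
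\end{abstract}

\maketitle

\section{Introduction}

Causal discovery from experiments has two costs. One is the number of \emph{contexts}, the different sets of variables that are perturbed. The other is the number of samples. With unlimited samples, the first cost is small: a directed acyclic graph (DAG) on $p$ variables can be found from about $\log_2p$ contexts~\cite{EGS}.

Ouyang, Wang and Seigal~\cite{OWS} show that one observational and $\lceil\log_2p\rceil$ interventional covariance matrices determine a linear structural equation model (SEM) with uncorrelated noise. They test a nonlinear version of their method empirically, and name latent confounding as a direction for future work. Their motivation is that second-order statistics can be estimated from small samples. This raises the question we study: can a nonlinear model be learned from logarithmically many contexts and a feasible number of samples? If not, how many contexts does it take?

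We answer the question for the model
\[
\bx=\Lambda\,\sigma(\bx)+\be ,
\]
in which each variable passes through a known saturating function $\sigma$ before it acts on its children. Saturating and threshold responses are a classical description of gene regulation~\cite{GK}. The model has the same parameters as a linear SEM, and covariance matrices from $2\lceil\log_2p\rceil$ contexts identify them.

Our main result is that learning takes about $\sqrt p$ contexts. Consider threshold activations and experiments that are chosen, possibly at random, before any data are seen. We show that the optimal worst-case sample size with $k$ contexts is
\[
N=\exp\big(\sqrt p/k\big),
\]
up to polynomial factors in $p$ and logarithmic factors in the exponent, once $k$ exceeds a constant multiple of $\log p$. The lower bound uses independent Gaussian noise, while the upper bound allows the noise variables to be arbitrarily dependent. Latent confounding therefore leaves the law unchanged.

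The square root has a short explanation. With $k$ contexts, a typical variable follows its own equation only when about $p/k$ other variables also follow theirs. The random values given to the perturbed variables add up to a signal of size $\sqrt p$. The unperturbed variables can respond by cancelling a signal of size up to $p/k$. The two are balanced at $k=\sqrt p$.

Just above this threshold, second-order statistics are enough. We give a least squares algorithm that takes $O(\sqrt p\log p)$ covariance matrices as input. It applies to every bounded activation, and to additive models with a finite bounded dictionary. It needs no sparsity, faithfulness, acyclicity or bound on the weights. We also show how the answer depends on the way the experiments are chosen, see Table~\ref{tab:summary}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Data & Choice of targets & Number of contexts\\
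\midrule
exact covariance matrices & deterministic & $O(\log p)$\\
polynomially many samples & deterministic & $p$, up to logarithms\\
polynomially many samples & random & $\sqrt p$, up to logarithms\\
polynomially many samples & two rounds & $O(p^\varepsilon)$, for each $\varepsilon>0$\\
\bottomrule
\end{tabular}
\caption{Recovering the DAG of a threshold network whose nonzero weights have absolute value between $1$ and $p^{22}$.}
\label{tab:summary}
\end{table}

Section~\ref{sec:setup} contains the setup, the statements of the results and related work. In Section~\ref{sec:cov} we derive linear equations for the weights, and in Section~\ref{sec:alg} we turn them into algorithms. The lower bounds are proved in Section~\ref{sec:lower}. In Section~\ref{sec:higher} we use higher-order statistics to match the lower bound below $\sqrt p$ contexts.

\section{Setup and main results}\label{sec:setup}

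The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise. We assume throughout that $p\ge C$, and write $[p]=\{1,\dots,p\}$.

\subsection{Saturating networks}

\begin{definition}
An \emph{activation} is a measurable function $\sigma:\RR\to[-1,1]$ with limits $\pm1$ at $\pm\infty$. It is \emph{switch-like} if $\sigma(x)=\sign(x)$ for $|x|\ge1$. The \emph{threshold} activation is $1$ for $x\ge0$ and $-1$ for $x<0$. A \emph{network} with activation $\sigma$ is an SEM
\begin{equation}\label{eq:network}
x_j=\sum_{i\ne j}\Lambda_{ji}\,\sigma(x_i)+\epsilon_j,\qquad j=1,\dots,p.
\end{equation}
Its graph has an edge $i\to j$ when $\Lambda_{ji}\neq0$, and is assumed to be a DAG.
\end{definition}

The activation is known. The weights $\Lambda$ and the distribution of the noise are not. Intercepts are included in the means of the noise variables. Our main lower bounds hold already for the following subclass.

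\begin{definition}
A network is \emph{tame} if its noise variables are independent Gaussians with variance one and means in $[-p^{22},p^{22}]$, and its nonzero weights satisfy $1\le|\Lambda_{ji}|\le p^{22}$.
\end{definition}

Our main algorithm applies to a larger class, a finite-dimensional version of the causal additive models of~\cite{CAM}.

\begin{definition}\label{def:additive}
Fix a known map $\phi:\RR\to\RR^d$ with $\|\phi(x)\|^2\le K$ for all $x$. Fix a distribution $\nu$ under which $\phi$ has mean zero and identity covariance, so that $d\le K$. An \emph{additive model} is a system
\[
x_j=\sum_{i\ne j}\langle\Lambda_{ji},\phi(x_i)\rangle+\epsilon_j,\qquad \Lambda_{ji}\in\RR^d .
\]
Its graph may have directed cycles.
\end{definition}

Every network is an additive model with $d=1$: let $\nu$ be uniform on two values with different activations, and rescale $\sigma$ affinely. For switch-like $\sigma$ we take $\nu$ uniform on $\{\pm1\}$, so that $\phi=\sigma$ and $K=1$.

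\subsection{Interventions}

A \emph{perfect intervention} with target set $I\subseteq[p]$ replaces the equations of the nodes in $I$ by values that the experimenter chooses. The other nodes are \emph{free}. Each target set is a \emph{context}. Within a context, the values may change from sample to sample. A value $\xi$ is \emph{on/off} if $\sigma(\xi)=\pm1$. For the threshold activation, all values are on/off.

\begin{assumption}\label{ass:noise}
Each noise variable has variance at most one. The noise vector is independent across samples and independent of the intervention values. Its coordinates may be arbitrarily dependent, and its distribution may depend on the target set. For a cyclic additive model with values drawn from $\nu$, the samples are independent solutions of the equations, with a distribution that depends only on the target set.
\end{assumption}

Assumption~\ref{ass:noise} is in force in all our results.

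\begin{definition}
A \emph{nonadaptive design} with $k$ contexts and $N$ samples is a list of $k$ target sets, together with a context and intervention values for each of the $N$ samples. These may be random, but are chosen before any data are seen. The design is \emph{fixed} if the target sets are deterministic. An estimator sees the design and the vector $\bx$ in each sample.

A design \emph{learns} a class of models to accuracy $\eta$ if some estimator finds all weights to within $\eta$, with probability at least $2/3$, for every model in the class. It \emph{recovers the DAG} if some estimator finds the graph with the same guarantee.
\end{definition}

For tame networks, learning to accuracy $1/3$ recovers the DAG. The next example shows the obstacle to learning.

\begin{example}\label{ex:cancel}
Let $\sigma$ be the threshold and let $x_2=-p\,\sigma(x_1)+\epsilon_2$, with $\epsilon_2$ standard Gaussian. When node $2$ is free, we have $\sigma(x_1)+\sigma(x_2)=0$ with overwhelming probability. Adding this sum to the equation of a third node creates two edges, but has almost no effect on the data until node $2$ is a target.
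\end{example}

\subsection{Identifiability and sample size}

We begin with the population setting. The following is an adaptation of the linear method of~\cite{HEH}.

\begin{proposition}\label{prop:ident}
Consider an acyclic additive model, with intervention values drawn independently from $\nu$. Suppose that for all $i\ne j$ some context targets $i$ and leaves $j$ free. Then the covariance matrices of $(\bx,\phi(\bx))$ determine $\Lambda$. In particular, $2\lceil\log_2p\rceil$ contexts suffice.
\end{proposition}

With finitely many samples, the number of contexts obeys a different law.

\begin{theorem}[Square-root law]\label{thm:main}
Let $\sigma$ be switch-like, and consider nonadaptive designs with on/off values.
\begin{enumerate}[(a)]
\item If a design with $k$ contexts and $N$ samples recovers the DAG of every tame network, then
\[
k\log(pN)\ \ge\ c\sqrt{p/\log p}.
\]
\item For all $k\ge C\log p$ and $\eta\in(0,1]$, there is a design with at most $k$ contexts that learns every network to accuracy $\eta$, with
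\[
N\ \le\ \eta^{-2}p^{C}\exp\Big(C\sqrt p\,(\log p)^{3/2}/k\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:lower} and part (b) in Section~\ref{sec:higher}. By part (a), polynomial sample size requires order $\sqrt p/(\log p)^{3/2}$ contexts. The estimator in part (b) is not computationally efficient. Near the threshold we have an efficient one.

\begin{theorem}[Second-order learning]\label{thm:second}
Let $\eta\in(0,1]$. Algorithm~\ref{alg:main} learns every additive model, cyclic or not, to accuracy $\eta$. It uses a nonadaptive design with at most $C\sqrt{Kp}\log p$ contexts and $CK^4p^4(\log p)/\eta^2$ samples per context. It needs only the sample covariance matrices of $(\bx,\phi(\bx))$, and runs in polynomial time.
\end{theorem}

We have not optimized the polynomial. It does not depend on the weights. Among guarantees with this property, the number of contexts is optimal up to logarithms for every activation, including $\tanh$.

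\begin{proposition}\label{prop:analog}
Let $\sigma$ be any activation. Consider a nonadaptive design with $k$ contexts, $N$ samples and any values. Suppose it recovers the DAG of every network with independent standard Gaussian noise and nonzero weights of absolute value in $[1,(pN)^{C}]$, where $C$ depends on $\sigma$. Then $k\log(pN)\ge c\sqrt p$.
\end{proposition}

The last result completes Table~\ref{tab:summary}.

\begin{theorem}[Fixed and two-round designs]\label{thm:other}
Let $\sigma$ be switch-like, and use on/off values.
\begin{enumerate}[(a)]
\item If a fixed design with $k$ contexts and $N$ samples recovers the DAG of every tame network, then $k\log^3(pN)\ge cp/\log^2p$. There is such a design with $k=p$ and $N\le p^C$.
\item Let $1\le r\le\lceil\log_2p\rceil$ be an integer and $\eta\in(0,1]$. Suppose a second round of contexts may depend on the data from a first round. Then $2\lceil\log_2p\rceil+r\lceil p^{1/r}\rceil$ contexts and $W^2p^{2r+C}/\eta^2$ samples learn, to accuracy $\eta$, every network with nonzero weights of absolute value in $[1,W]$.
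\end{enumerate}
\end{theorem}

For tame networks and $4\lceil\log_2p\rceil$ contexts, two rounds therefore need $p^{O(\log p)}$ samples, while one round needs at least $\exp(p^{1/2-o(1)})$.

\subsection{Algorithmic overview}

Algorithm~\ref{alg:main} colors the nodes at random with about $\sqrt p$ colors. Each context leaves one color free and randomizes the other nodes. The randomized nodes are instruments for the equations of the free nodes, so the covariance matrices give a linear system for each row of $\Lambda$.

The difficulty is to show that this system is well conditioned. The free nodes of one context can hide about $\sqrt p$ directions in the space of weights. However, their response cannot depend on which nodes are free in a second, independent coloring. We use this to show that two contexts together hide no direction.

\subsection{Related work}

Logarithmic designs for graph recovery go back to Eberhardt, Glymour and Scheines~\cite{EGS}. Hu, Li and Vetta~\cite{HLV} study the gain from randomization, and Kocaoglu, Shanmugam and Bareinboim~\cite{KSB} allow latent variables. These results count experiments when the outcomes of independence tests are known exactly.

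Hyttinen, Eberhardt and Hoyer~\cite{HEH} identify linear models with cycles and confounding, under the condition on pairs in Proposition~\ref{prop:ident}. Our covariance equations are theirs, with $\phi(x_i)$ in place of $x_i$. H\"utter and Rigollet~\cite{HR} obtain polynomial sample bounds for linear cyclic models from $O(\log p)$ experiments, under a bound on the norm of the weight matrix. Lee, Jin and Aragam~\cite{LJA} obtain finite-sample bounds from logarithmically many environments for linear latent models.

For discrete models, Acharya et al.~\cite{ABDK} learn from $O(\log p)$ interventions and polynomially many samples. Their graph is known, with bounded in-degree and bounded confounded components. Saengkyongam and Silva~\cite{SS} and Elahi, Ghasemi and Kocaoglu~\cite{EGK} identify nonlinear effects under additive Gaussian confounding. Mazaheri, Zhang and Uhler~\cite{MZU} find ancestral relations from those edges that are the only directed path between their endpoints. The first round in Theorem~\ref{thm:other}(b) uses the same observation.

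Our proofs borrow from other areas. That about $\sqrt p$ participants can control a sum of $p$ random signs is familiar from collective coin flipping~\cite{BL}. The networks in our lower bounds correct a running error in shrinking steps, as in feedback coding~\cite{Hor} and robust analog-to-digital conversion~\cite{DDGV}. They restore their signals at intervals, as in von Neumann's circuits with unreliable parts~\cite{vN}. The splitting of a vector into large and small coordinates in Section~\ref{sec:higher} comes from the study of Rademacher sums~\cite{MS}.

Compared to the work above, we treat finite samples for nonlinear models of unbounded in-degree, and we bound the sample size from both sides as a function of the number of contexts. To our knowledge, the threshold at $\sqrt p$ contexts is new.

\section{The covariance equations}\label{sec:cov}

In this section and the next, the intervention values are drawn independently from $\nu$. Fix a node $j$. Let $\by$ be the vector with blocks $\phi(x_i)$ for $i\ne j$, so that the equation of $j$ reads $x_j=\langle\Lambda_j,\by\rangle+\epsilon_j$. Consider a context with target set $I\not\ni j$, and let $U$ be the set of its free nodes other than $j$. Since $\by_I$ is independent of $\epsilon_j$, we have
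\begin{equation}\label{eq:cov}
\Cov(\by_I,x_j)=\Cov(\by_I,\by)\,\Lambda_j .
\end{equation}

\begin{lemma}\label{lem:bessel}
We have $\Cov(\by_I,\by)\,\theta=\theta_I+A\,\theta_U$, where $A=\Cov(\by_I,\by_U)$ satisfies $\|A\|_F^2\le K|U|$.
\end{lemma}

\begin{proof}
The coordinates of $\by_I$ are centered and orthonormal, which gives the formula. By Bessel's inequality, the squared norm of a column of $A$ is at most the variance of the corresponding coordinate of $\by_U$. These variances sum to at most $K$ for each node.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
For each $i\neq j$, take the rows of~\eqref{eq:cov} indexed by $i$, from a context that targets $i$ and leaves $j$ free. In that context, $x_i$ is independent of the nodes before it in a causal order. The resulting system is block triangular with identity diagonal blocks, so it determines $\Lambda_j$. For the count, write the nodes in binary and use one context for each digit and each value of that digit.
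\end{proof}

A triangular matrix with unit diagonal can have an exponentially large inverse, so this proof gives no useful sample bound. The next two lemmas show that the inverse is all we need to control. We write $\hCov$ for the unbiased sample covariance from $n\ge2$ samples.

\begin{lemma}\label{lem:var}
Suppose that $|u|\le a$, or that $u$ is independent of $v$ with $\Var(u)\le a^2$. Then $\hCov(u,v)$ has variance at most $4a^2\Var(v)/n$.
\end{lemma}

\begin{proof}
The sample covariance is a U-statistic with kernel $\frac12(u-u')(v-v')$. Its variance is at most $2/n$ times the second moment of the kernel~\cite{Hoe}. In both cases this second moment is at most $2a^2\Var(v)$.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $\kappa,\eta\in(0,1]$. For each $j$, collect at most $R$ scalar equations~\eqref{eq:cov}, in the unknowns of a known superset of the parents of $j$. Suppose their coefficient matrix $M_j$ satisfies $\|M_j\theta\|\ge\kappa\|\theta\|$ for all $\theta$. If each context has $n\ge320K^2p^2R/(\kappa\eta)^2$ samples, then with probability at least $9/10$ the least squares solutions of the sample equations satisfy $\|\hat\Lambda_j-\Lambda_j\|\le\eta$ for all $j$.
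\end{lemma}

\begin{proof}
The sample equations have matrix $\hat M_j$ and right-hand side $\hat M_j\Lambda_j+\hat e_j$, where $\hat e_j$ lists the sample covariances of the instruments with $\epsilon_j$. By Lemma~\ref{lem:var},
\[
\EE\sum_j\big(\|\hat M_j-M_j\|_F^2+\|\hat e_j\|^2\big)\le p\Big(Rdp\cdot\frac{4K}n+\frac{4R}n\Big)\le\frac{8K^2p^2R}{n}.
\]
By Markov's inequality, with probability at least $9/10$ all these norms are at most $\kappa\eta/2$. The vector $\hat M_j(\hat\Lambda_j-\Lambda_j)$ is an orthogonal projection of $\hat e_j$. Hence $\frac\kappa2\|\hat\Lambda_j-\Lambda_j\|\le\|\hat e_j\|\le\frac{\kappa\eta}2$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Random colorings}

\begin{definition}
The \emph{coloring design} with parameters $(q,t)$ draws $t$ independent uniform colorings $[p]\to[q]$. For each coloring and each color, it has a context in which exactly the nodes of that color are free.
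\end{definition}

There are $qt$ contexts, and each node $j$ is free in $t$ of them. The sets $U$ of these $t$ contexts are independent. Each contains every node other than $j$ independently with probability $\delta=1/q$.

\begin{algorithm}[ht]
\caption{Second-order learning from random colorings}\label{alg:main}
\KwIn{Sample covariance matrices of $(\bx,\phi(\bx))$ from the coloring design with $q=\lceil6\sqrt{Kp}\,\rceil$ and $t=2\lceil\log_4(20p)\rceil$.}
\KwOut{Estimated weights $\hat\Lambda$.}
\For{$j=1,\dots,p$}{
Stack the sample equations~\eqref{eq:cov} from the $t$ contexts in which $j$ is free\;
Let $\hat\Lambda_j$ be their least squares solution\;
}
\Return{$\hat\Lambda$}\;
\end{algorithm}

\begin{lemma}\label{lem:two}
Let $q\ge6\sqrt{Kp}$. Fix $j$, and let $M$ and $M'$ be the coefficient matrices of~\eqref{eq:cov} from two independent colorings. With probability at least $3/4$,
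\[
\|\theta\|\le5\sqrt{Kp}\,\big(\|M\theta\|^2+\|M'\theta\|^2\big)^{1/2}\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{proof}
Let $I,U,A$ and $I',U',A'$ be as in Lemma~\ref{lem:bessel} for the two contexts. Write $A_{U'}$ for the rows of $A$ indexed by $I\cap U'$, and define $A'_U$ in the same way. The matrix $A$ is determined by $U$, so it is independent of $U'$. Therefore
\[
\EE\|A_{U'}\|_F^2=\delta\,\EE\|A\|_F^2\le K\delta^2p\le\tfrac1{36},
\]
and the same holds for $A'_U$. Also $\PP(U\cap U'\neq\emptyset)\le\delta^2p\le\frac1{36}$. With probability at least $1-\frac8{36}-\frac1{36}=\frac34$, the sets $U$ and $U'$ are disjoint and $\|A_{U'}\|_F^2+\|A'_U\|_F^2\le\frac14$.

On this event, Lemma~\ref{lem:bessel} gives
\[
\theta_U=(M'\theta)_U-A'_U\,\theta_{U'},\qquad\theta_{U'}=(M\theta)_{U'}-A_{U'}\,\theta_U .
\]
Put $e^2=\|M\theta\|^2+\|M'\theta\|^2$. Then $\|\theta_{U\cup U'}\|\le e+\frac12\|\theta_{U\cup U'}\|$, so $\|\theta_U\|\le2e$. Finally $\theta_I=M\theta-A\theta_U$, which gives $\|\theta\|\le2e+e+2\sqrt{Kp}\,e$.
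\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Group the colorings into $t/2$ pairs. With probability at least $1-p\,4^{-t/2}\ge19/20$, every node has a pair for which the conclusion of Lemma~\ref{lem:two} holds. Further equations cannot decrease the smallest singular value. Apply Lemma~\ref{lem:ls} with $\kappa=1/(5\sqrt{Kp})$ and $R=tdp$.
\end{proof}

The estimate of $\Lambda_j$ uses only the equation of node $j$. It remains valid if the other nodes follow mechanisms of any form.

\subsection{Two rounds}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
The first round finds a causal order, using the $2\lceil\log_2p\rceil$ contexts of Proposition~\ref{prop:ident}. For $i\ne j$, consider $\Cov(\sigma(x_i),x_j)$ in a context that targets $i$ and leaves $j$ free. It is zero if $j$ is not a descendant of $i$. It equals $\Lambda_{ji}$ if the edge $i\to j$ is the only directed path from $i$ to $j$.

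We have $\Var(x_j)\le(pW+1)^2$. Take $160p^2(pW+1)^2$ samples per context. By Lemma~\ref{lem:var}, with probability at least $9/10$ all these covariances are estimated with error less than $1/2$. Draw an arrow $i\to j$ when the estimate exceeds $1/2$ in absolute value. Every arrow points to a descendant. Every edge on a longest path between two nodes is an arrow. Hence any topological order of the arrows is a causal order.

Number the nodes $0,\dots,p-1$ in this order, and write them with $r$ digits in base $q=\lceil p^{1/r}\rceil$. For $u\in[r]$ and $1\le a<q$, the context $(u,a)$ of the second round targets the nodes whose $u$-th digit is less than $a$. Fix $j$, with digits $j_1,\dots,j_r$. Its predecessors form $r$ consecutive groups, according to the first digit $u$ at which they differ from $j$. If group $u$ is nonempty, the context $(u,j_u)$ targets all of it and leaves $j$ free. Take the equations~\eqref{eq:cov} for that group from that context.

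The coefficient matrix is $\mathrm{Id}+E$, where $E$ is strictly block triangular with $r$ blocks and entries in $[-1,1]$. Thus $E^r=0$ and $\|E\|\le p$, so the inverse has norm at most $p^r$. Apply Lemma~\ref{lem:ls} with $\kappa=p^{-r}$ and $R=p$.
\end{proof}

\section{Networks that hide an edge}\label{sec:lower}

We build a version of Example~\ref{ex:cancel} in which the cancellation survives when most nodes are targets. Throughout this section, $L=\lceil\log(50pN)\rceil$.

\subsection{Steering a sum}

The first lemma says that a few corrective terms can halve a sum in which the other terms are random.

\begin{lemma}\label{lem:steer}
Let $v_1,\dots,v_m\in[-1,1]$ be adapted to a filtration $(\mathcal F_l)$, and let $D_0$ be $\mathcal F_0$-measurable. Put $D_l=D_{l-1}+w_lv_l$, for constants $w_l\ge0$. Let $U\subseteq[m]$. Suppose that, whenever $|D_{l-1}|\ge1$, the quantity $\sign(D_{l-1})\,\EE[v_l\mid\mathcal F_{l-1}]$ is at most $-1/3$ for $l\in U$ and at most $0$ for $l\notin U$. If $H\ge4$ and
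\begin{equation}\label{eq:good}
\sum_{l\in U}w_l\ge6H,\qquad\sum_{l}w_l^2\le\frac{H^2}{8L},
\end{equation}
then $\PP(|D_0|\le2H\text{ and }|D_m|>H)\le2me^{-L}$.
\end{lemma}

\begin{proof}
Put $S_l=\sum_{i\ge l}w_i(v_i-\EE[v_i\mid\mathcal F_{i-1}])$. By the Azuma--Hoeffding inequality, $\PP(|S_l|\ge H/2)\le2\exp(-H^2/(8\sum w_i^2))\le2e^{-L}$. Suppose that $|D_0|\le2H$ and that $|S_l|<H/2$ for all $l$. We show $D_m\le H$. The bound $D_m\ge-H$ is symmetric.

If $D_l\ge1$ for all $l<m$, then $D_m\le2H-\frac13\sum_{l\in U}w_l+S_1\le H$. Otherwise, let $l<m$ be the last index with $D_l<1$. Since $w_{l+1}\le H/4$, we have $D_{l+1}\le H/2$. The later steps have nonpositive drift, so $D_m\le D_{l+1}+S_{l+2}\le H$.
\end{proof}

\subsection{Layouts}

\begin{definition}
A \emph{layout} consists of a root $o$, a sink $j\neq o$, an assignment of the other nodes to $b$ ordered blocks, and an integer multiplier $0\le w_i\le p$ for each of those nodes. It is \emph{$H$-good} for a design if, in every context where $j$ is free, every block satisfies~\eqref{eq:good} with $U$ the set of its free nodes.
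\end{definition}

\begin{lemma}\label{lem:layout}
Let $C_0=1200^2$, and consider designs with $k$ contexts.
\begin{enumerate}[(a)]
\item If $p\ge C_0k^2Lb$, there is an integer $4\le H\le p$ and a random layout, chosen without reference to the design, that is $H$-good with probability at least $0.85$.
\item If $p\ge C_0kLb^2$, every fixed design has an $H$-good layout, for an integer $4\le H\le p^2/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, $o$ is any node other than $j$, and the remaining nodes are assigned to blocks independently and uniformly.

(a) Choose $j$ uniformly, and put $w_i=1$ and $H=\lceil4\sqrt{Lp/b}\,\rceil$. The contexts with fewer than $p/(10k)$ free nodes have fewer than $p/10$ free nodes in total. With probability at least $9/10$, the sink is not among them. Then every context where $j$ is free has at least $p/(20k)$ free nodes besides $o$ and $j$.

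Put $\mu=p/(20kb)\ge8L$. By Chernoff's bounds, a block has fewer than $\mu/2$ free nodes in such a context with probability at most $e^{-\mu/8}$. It has more than $2p/b$ nodes with probability at most $e^{-p/(3b)}$. There are at most $p$ such events, each of probability at most $e^{-L}\le1/(50p)$. If none occurs then~\eqref{eq:good} holds, because $2p/b\le H^2/(8L)$ and $6H\le30\sqrt{Lp/b}\le\mu/2$.

(b) Let $F_1,\dots,F_k$ be the sets of free nodes. We have $\sum_j\sum_{\ell:\,j\in F_\ell}|F_\ell|^{-1}\le k$, so we can choose $j$ for which the inner sum is at most $k/p$. If $j$ is never free, every layout with sink $j$ is good. Otherwise, let $z=\sum\alpha_\ell\mathbf 1_{F_\ell}$ be the point of least norm in the convex hull of the vectors $\mathbf 1_{F_\ell}$ with $j\in F_\ell$. By minimality, $\langle z,\mathbf 1_{F_\ell}\rangle\ge\|z\|^2$ for each of them. By Cauchy--Schwarz,
\[
\|z\|^2\ge\sum\alpha_\ell^2|F_\ell|\ge\Big(\sum|F_\ell|^{-1}\Big)^{-1}\ge p/k .
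\]
Put $w_i=\lceil pz_i/\|z\|\rceil$ and $H=\lceil6p\sqrt L\,\rceil$. Then $\sum w_i^2\le4p^2\le H^2/(8L)$. For $j\in F_\ell$, the multipliers on $F_\ell\setminus\{o,j\}$ sum to at least $p(\sqrt{p/k}-2)\ge1198\,pb\sqrt L$. By Hoeffding's inequality, the share of a given block is more than $2p\sqrt L$ below its mean with probability at most $e^{-2L}$. There are at most $kb\le p$ pairs of a context and a block. Hence some assignment gives every pair a share of at least $1196\,p\sqrt L\ge6H$.
\end{proof}

We order the nodes of a layout with $o$ first, then block by block, and $j$ last. Give the nodes independent uniform signs $s_i\in\{\pm1\}$, and put $v_i=s_i\sigma(x_i)$. The signs are part of the network. If $i$ is a target then $v_i$ has mean zero over the choice of $s_i$, whatever value the design assigns to $x_i$.

A \emph{tracker} is a run of $J$ consecutive blocks. A node $i$ in its $u$-th block contributes $2^{J-u}w_iv_i$. The \emph{output} $G$ is the sum of all the contributions, and $G_{<i}$ is the sum of those before $i$. The free nodes will push this partial sum towards a prescribed value.

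\subsection{Arbitrary activations}

\begin{proof}[Proof of Proposition~\ref{prop:analog}]
Let $b=\lceil\log_2(pe^L)\rceil\le4L$. We show that recovery fails if $p\ge4C_0k^2L^2$. Take the layout of Lemma~\ref{lem:layout}(a), and regard all its blocks as one tracker. Choose $W\ge1$ such that, for standard Gaussian $\epsilon$, we have $\sign(x)\,\EE\,\sigma(x+\epsilon)\ge1/3$ whenever $|x|\ge W$. Define
\[
x_o=\epsilon_o,\qquad x_i=s_iW\big(2^bv_o-G_{<i}\big)+\epsilon_i,\qquad x_j=2\sum_{i\ne o,j}\sigma(x_i)+\epsilon_j .
\]
A second network is obtained by adding $\Delta=v_o-2^{-b}G$ to the equation of $j$. Both networks have weights in the stated range. Only the second has the edge $o\to j$.

Condition on the design and on a good layout, and consider one sample in which $j$ is free. Reveal the signs and noise variables node by node. In the $u$-th block, apply Lemma~\ref{lem:steer} to the partial sum minus $2^bv_o$, divided by $2^{b-u}$. Free nodes have the required drift by the choice of $W$, and targets have none. The first block starts with $|D_0|\le2$. A block that ends with $|D_m|\le H$ hands $|D_0|\le2H$ to the next. So with probability at least $1-2pe^{-L}$ we have $|G-2^bv_o|\le H$, and hence $|\Delta|\le e^{-L}$. It follows that
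\begin{equation}\label{eq:small}
\EE\min(1,|\Delta|)\le5pe^{-L}\le\frac1{10N}.
\end{equation}

The nodes other than $j$ have the same distribution in the two networks. Given these nodes, a free $x_j$ is Gaussian with variance one, and its two means differ by $\Delta$. So the total variation distance for this sample, averaged over the signs, is bounded by~\eqref{eq:small}. It is zero for samples that target $j$. Sum over the $N$ samples and allow for a bad layout. The expected distance between the two distributions of the data is then at most $0.1+0.15=1/4$. Any estimator finds the DAG with average probability at most $\frac12(1+\frac14)<\frac23$, so it fails the guarantee for one of our networks.
\end{proof}

\subsection{Polynomially bounded weights}

The weights above grow with $N$, because the last node must read the first to high precision. To avoid this, we pass the remaining error from one stage to the next. Each copy is inexact, and later stages would amplify the discrepancy. But the true error is an integer, so it can be restored by rounding. The rounding must itself be done by nodes of which most are targets.

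\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:other}(a)]
Let $B=2^h$ be the power of two in $[p^2,2p^2)$. Put
\[
T=\lceil L/\log B\rceil+1,\qquad b=3h(h+2)T\le CL\log p .
\]
Suppose that the inequality in Theorem~\ref{thm:main}(a), or in Theorem~\ref{thm:other}(a), fails for a small enough $c$. Then the corresponding part of Lemma~\ref{lem:layout} applies, and gives a layout with $H\le B/8$. Divide its blocks into $T$ stages. Each stage has $h+2$ trackers, and each tracker has $J=3h$ blocks. Give each node an independent uniform type $\tau_i\in\{1,2,3\}$.

\smallskip
\emph{Step 1: the network.} Each tracker has three inputs $z_1,z_2,z_3$. They are affine functions of the variables $v_i$ of nodes before the tracker. With independent standard Gaussians $\gamma_i$, the equations are
\begin{equation}\label{eq:gate}
x_o=s_oB+\gamma_o,\qquad x_i=s_i\big(2B^4(z_{\tau_i}-G_{<i})+B\big)+\gamma_i .
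\end{equation}
To specify the inputs, put $\hat r_0=v_o$. The first tracker of stage $t$ has all three inputs equal to $B\hat r_{t-1}$. Call its output $G_t$, and put $\hat\rho_0=2(B\hat r_{t-1}-G_t)+1$. For $u=0,\dots,h$, the next tracker has inputs $-B^3$, $B^3$ and $2B^3\hat\rho_u$. Let $\hat\beta_u$ be its output divided by $B^3$, and put
\[
\hat\rho_{u+1}=\hat\rho_u-2^{h-u}\hat\beta_u,\qquad\hat r_t=\frac12\Big(\sum_{u=0}^h2^{h-u}\hat\beta_u-1\Big).
\]
The sink has equation $x_j=B^3\sum_{i\ne o,j}\sigma(x_i)+\gamma_j$. A second network adds to it
\[
\Delta=v_o-\sum_{t=1}^TB^{-t}G_t .
\]

\emph{Step 2: both networks are tame.} Outputs have integer coefficients of size at most $pB^3/2$. The function $\hat r_t$ involves only nodes of stage $t$, with coefficients of size at most $pB$. Hence the coefficients and constant term of each $z_{\tau_i}-G_{<i}$ lie in $B^{-3}\ZZ$ and have size at most $2pB^6$. The weights and intercepts in~\eqref{eq:gate} are therefore integers of size at most $4pB^{10}+B\le p^{22}$. The coefficients of $\Delta$ on the blocks have size at most $B^3/2$, so the weights into $j$ are also in range. Only the second network has the edge $o\to j$, and its weight is $\pm1$.

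\smallskip
\emph{Step 3: trackers compute medians.} Condition on the design and on a good layout, and consider one sample in which $j$ is free. Since $L\le p$, with probability at least $1-2pe^{-L}$ all the $|\gamma_i|$ are at most $B-1$. Condition on such noise. Then every $v_i$ with $i\ne j$ is $\pm1$. For targets this is because the values are on/off. For free nodes it follows by induction, since $x_i-\gamma_i$ is an odd multiple of $B$. Moreover, a free node of a tracker has $v_i=1$ exactly when $z_{\tau_i}\ge G_{<i}$.

Let $z^*$ be the median of the inputs. If $G_{<i}\ne z^*$, then at least two of the three types move the partial sum in the direction of $z^*$. Reveal the signs and types node by node, and apply Lemma~\ref{lem:steer} to each block as in the previous proof. With probability at least $1-2pe^{-L}$,
\begin{equation}\label{eq:median}
\text{every tracker with }|z^*|\le B^3\text{ has }|G-z^*|\le H.
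\end{equation}

\emph{Step 4: the error stays small.} Assume~\eqref{eq:median}. Define integers by $r_0=v_o$ and $r_t=Br_{t-1}-G_t$. We claim that
\[
|r_t|\le H\qquad\text{and}\qquad|\hat r_t-r_t|\le\frac1{8B}.
\]
This holds for $t=0$. Suppose it holds for $t-1$. Then $|G_t-B\hat r_{t-1}|\le H$, so $|r_t|\le H+1/8$. Since $r_t$ and $H$ are integers, $|r_t|\le H$.

Now expand the odd integer $\rho_0=2r_t+1$ in signed binary digits. For $u=0,\dots,h$, put $\beta_u=\sign(\rho_u)$ and $\rho_{u+1}=\rho_u-2^{h-u}\beta_u$. By induction $\rho_0,\dots,\rho_h$ are odd and $|\rho_u|<2^{h+1-u}$, so $\rho_{h+1}=0$. We show that $|\hat\beta_u-\beta_u|\le H/B^3$ for each $u$. If this holds for the earlier digits, then
\[
|\hat\rho_u-\rho_u|\le\frac14+2B\cdot\frac H{B^3}\le\frac12 .
\]
Since $|\rho_u|\ge1$, the median of $-B^3$, $B^3$ and $2B^3\hat\rho_u$ is exactly $B^3\beta_u$. Then~\eqref{eq:median} gives the bound for $u$. Summing over the digits gives $|\hat r_t-r_t|\le H/B^2\le1/(8B)$, which proves the claim.

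\smallskip
\emph{Step 5: conclusion.} The sum defining $\Delta$ telescopes to $B^{-T}r_T$. Hence $|\Delta|\le HB^{-T}\le e^{-L}$, except with probability $4pe^{-L}$. This gives~\eqref{eq:small}, and the last paragraph of the previous proof shows that the DAG is not recovered.

For the upper bound in Theorem~\ref{thm:other}(a), use the $p$ contexts with one free node each. The coefficient matrix of~\eqref{eq:cov} is then the identity, and Lemma~\ref{lem:ls} applies with $\kappa=1$ and $\eta=1/3$.
\end{proof}

\section{Learning below the threshold}\label{sec:higher}

We prove Theorem~\ref{thm:main}(b). Free nodes may cancel typical values of a signal, but not unusually large ones. We therefore use instruments that emphasize rare intervention values.

Let $t=\lceil144\log p\rceil$ and $q=\min(\lfloor k/(t+1)\rfloor,p)$. The assumption on $k$ ensures that $q\ge72$. We use the coloring design $(q,t+1)$, with independent uniform values $\pm1$. With $\delta=1/q$, put
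\[
g=\big\lceil\delta\sqrt{p/\log p}\,\big\rceil,\qquad m=\lceil p/g\rceil,\qquad s=\big\lceil144^2(\delta^2m+1)\big\rceil .
\]

\subsection{Tilted instruments}

Write $y_i=\sigma(x_i)$. Let $\mathcal A$ be the set of vectors $a\in[-1,1]^p$ with entries in $\frac1{4p}\ZZ$ and $\|a\|^2\le2s$. In a context with target set $I$, define
\[
\psi_a=\prod_{i\in I}(1+a_iy_i),\qquad a\in\mathcal A.
\]
Then $\psi_a\ge0$, $\EE\psi_a=1$ and $\EE\psi_a^2\le e^{2s}$, and $\psi_a$ is independent of the noise. Moreover,
\begin{equation}\label{eq:tilt}
\Cov(\psi_a,y_i)=a_i\ \text{ for }i\in I,\qquad|\Cov(\psi_a,y_i)|\le2\ \text{ for all }i.
\end{equation}
Fix a node $j$. Let $U_0,\dots,U_t$ be the sets of other free nodes in the contexts where $j$ is free, and write $\Cov_\ell$ for the covariance in context $\ell$. Define the seminorm
\[
S(\theta)=\max_{0\le\ell\le t}\ \max_{a\in\mathcal A}\ \big|\Cov_\ell(\psi_a,\langle\theta,\by\rangle)\big|.
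\]

\begin{proposition}\label{prop:signal}
With probability at least $9/10$ over the colorings, we have $S(\theta)\ge(27p^2)^{-g}\|\theta\|_1$ for all $j$ and all $\theta$.
\end{proposition}

For the proof, divide $[p]\setminus\{j\}$ into at most $g$ groups of size at most $m$ that are consecutive in a causal order. The estimator will not need to know them. For a group $V$, define
\[
\mathcal K_V=\big\{\theta\in\RR^V:\ \Cov_0(y_i,\langle\theta,\by_V\rangle)=0\text{ for all }i\in V\setminus U_0\big\}.
\]
These are the directions hidden from the covariance matrix of context $0$. By Lemma~\ref{lem:bessel}, $\dim\mathcal K_V=|V\cap U_0|$. The space is independent of $U_1,\dots,U_t$.

Let $n_i$ be the number of the sets $U_1,\dots,U_t$ that contain $i$. For $Q\subseteq V$, put
\[
Z_{V,Q}=\max_a\sum_{i\in V\setminus Q}n_i|a_i|,
\]
where $a$ ranges over the restrictions to $V\setminus Q$ of vectors in $\mathcal K_V$, subject to $\|a\|_\infty\le1$ and $\|a\|^2\le s$.

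\begin{lemma}\label{lem:spread}
With probability at least $9/10$, the following holds for all $j$. We have $n_i\le t/12$ for all $i\ne j$, and $Z_{V,Q}\le ts/12$ for all groups $V$ and all $Q\subseteq V$ of size $\min(s,|V|)$.
\end{lemma}

\begin{proof}
A binomial variable $X$ satisfies $\PP(X\ge x)\le2^{-x}$ for $x\ge6\,\EE X$. Hence $\PP(n_i>t/12)\le p^{-8}$ and $\PP(\dim\mathcal K_V>t(\delta m+1))\le p^{-8}$. Condition on $U_0$, and assume $\dim\mathcal K_V\le t(\delta m+1)$.

Write $Z=Z_{V,Q}=\max_a\sum_{i,\ell}\chi_{i\ell}|a_i|$, where $\chi_{i\ell}$ is the indicator of $i\in U_\ell$. Let $\omega_{i\ell}$ be independent uniform signs. By symmetrization,
\[
\EE Z\le t\delta\sqrt{ms}+2\,\EE\max_a\sum_{i,\ell}\omega_{i\ell}\chi_{i\ell}|a_i| .
\]
The contraction principle says that applying $1$-Lipschitz maps that fix zero to the coordinates does not increase such a Rademacher average~\cite[Theorem~11.6]{BLM}. So we may replace $|a_i|$ by $a_i$. The vector with entries $\sum_\ell\omega_{i\ell}\chi_{i\ell}$ has mean zero and covariance $t\delta\cdot\mathrm{Id}$. The vector $a$ has norm at most $\sqrt s$ and lies in a space of dimension at most $\dim\mathcal K_V$. By Cauchy--Schwarz,
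\[
\EE Z\le t\delta\sqrt{ms}+2\sqrt{s\,t\delta\dim\mathcal K_V}\le3t\sqrt{s(\delta^2m+1)}\le ts/48 .
\]

Setting one $\chi_{i\ell}$ to zero decreases $Z$ by an amount in $[0,1]$, and these amounts sum to at most $Z$. A function of independent variables with this self-bounding property satisfies $\EE e^Z\le\exp((e-1)\EE Z)$~\cite[Theorem~6.12]{BLM}. Thus $\PP(Z>ts/12)\le e^{-ts/24}\le p^{-6s}$. There are at most $p^s$ sets $Q$, at most $p^2$ pairs $(j,V)$ and at most $p^2$ pairs $(j,i)$. The total failure probability is at most $p^{-3}+2p^{-6}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
Assume the conclusion of Lemma~\ref{lem:spread}. For $\theta\in\RR^V$, define $S_V(\theta)$ like $S(\theta)$, using only the $a$ supported on $V$.

\smallskip
\emph{Step 1: hidden directions.} Let $\theta\in\mathcal K_V$ be nonzero. Let $Q$ index its $\min(s,|V|)$ coordinates of largest absolute value. Put
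\[
\tau=\max\Big(\frac{\|\theta_Q\|_1}s,\ \frac{\|\theta_{V\setminus Q}\|}{\sqrt s}\Big),\qquad
a_i=\begin{cases}\sign(\theta_i)&i\in Q,\\ \theta_i/\tau&i\in V\setminus Q.\end{cases}
\]
Then $\|a\|_\infty\le1$, $\|a_{V\setminus Q}\|^2\le s$ and $\|a\|^2\le2s$. The number
\[
\Gamma=\langle a,\theta\rangle=\|\theta_Q\|_1+\|\theta_{V\setminus Q}\|^2/\tau
\]
is at least $s\tau$, and at least $\|\theta_Q\|_1\ge\|\theta\|_\infty$. By Lemma~\ref{lem:spread},
\[
\frac1t\sum_{\ell=1}^t\|\theta_{V\cap U_\ell}\|_1=\frac1t\sum_{i\in V}n_i|\theta_i|\le\frac{\|\theta_Q\|_1}{12}+\frac{\tau Z_{V,Q}}t\le\frac\Gamma6 .
\]
Choose $\ell$ with $\|\theta_{V\cap U_\ell}\|_1\le\Gamma/6$. Round $a$ towards zero to obtain $a'\in\mathcal A$. This lowers $\langle a,\theta\rangle$ by at most $\|\theta\|_1/(4p)\le\Gamma/4$. By~\eqref{eq:tilt},
\[
\Cov_\ell(\psi_{a'},\langle\theta,\by_V\rangle)\ge\langle a',\theta\rangle-3\|\theta_{V\cap U_\ell}\|_1\ge\Gamma/4 .
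\]
Hence $\|\theta\|_1\le4p\,S_V(\theta)$ on $\mathcal K_V$.

\smallskip
\emph{Step 2: one group.} Let $\theta\in\RR^V$. For each $i\in V\setminus U_0$, subtract $\Cov_0(y_i,\langle\theta,\by_V\rangle)$ from $\theta_i$. The resulting vector $\theta'$ lies in $\mathcal K_V$, by Lemma~\ref{lem:bessel}. The set $\mathcal A$ contains the standard basis vectors, so $\|\theta-\theta'\|_1\le p\,S_V(\theta)$. By~\eqref{eq:tilt}, $S_V(\theta')\le(1+2p)S_V(\theta)$. Step 1 now gives $\|\theta\|_1\le13p^2S_V(\theta)$.

\smallskip
\emph{Step 3: all groups.} Let $\theta$ be arbitrary, and write $\theta_{>V}$ for its restriction to the groups after $V$. If $a$ is supported on $V$, then $\psi_a$ is independent of the groups before $V$. Therefore $S_V(\theta_V)\le S(\theta)+2\|\theta_{>V}\|_1$. By Step 2,
\[
S(\theta)+2\|\theta_{>V}\|_1+2\|\theta_V\|_1\le27p^2\big(S(\theta)+2\|\theta_{>V}\|_1\big).
\]
Apply this from the last group to the first.
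\end{proof}

Each group costs a polynomial factor, whereas the variance $e^{2s}$ of the instruments is paid only once. The choice of $g$ balances these two costs.

\subsection{The estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the median-of-means method, see e.g.~\cite{LM}. Put $\kappa=(27p^2)^{-g}$ and $\zeta=\kappa\eta/4$. In each context, take an odd number $n_1$ of batches, each with $n_2=\lceil16pe^{2s}/\zeta^2\rceil$ samples. For each $j$, output any vector $\hat\Lambda_j$ such that
\begin{equation}\label{eq:feasible}
\operatorname*{median}_{\text{batches}}\ \big|\hCov_\ell(\psi_a,\ x_j-\langle\hat\Lambda_j,\by\rangle)\big|\le\zeta\qquad\text{for all }0\le\ell\le t,\ a\in\mathcal A .
\end{equation}

Fix $j$, $\ell$ and $a$. Call a batch accurate if the sample covariances of $\psi_a$ with $\epsilon_j$ and with each $y_i$, $i\ne j$, are within $\zeta$ of their true values. By Lemma~\ref{lem:var} and Chebyshev's inequality, this has probability at least $3/4$. So more than half of the batches are accurate, except with probability $e^{-n_1/8}$. Since $|\mathcal A|\le(8p+1)^p$, taking $n_1$ of order $p\log p$ makes this hold for all $j,\ell,a$ with probability at least $9/10$.

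On this event, the true $\Lambda_j$ satisfies~\eqref{eq:feasible}. Let $\hat\Lambda_j$ be any solution, and put $\theta=\Lambda_j-\hat\Lambda_j$. Each median in~\eqref{eq:feasible} is within $\zeta(1+\|\theta\|_1)$ of $|\Cov_\ell(\psi_a,\langle\theta,\by\rangle)|$. On the event of Proposition~\ref{prop:signal}, we obtain
\[
\kappa\|\theta\|_1\le S(\theta)\le2\zeta+\zeta\|\theta\|_1 ,
\]
and so $\|\theta\|_1\le\eta$.

The total sample size is $q(t+1)n_1n_2\le\eta^{-2}p^Ce^{2s}(27p^2)^{2g}$. Both $s$ and $g\log p$ are $O(\delta\sqrt{p\log p}+\log p)$, and $\delta=O((\log p)/k+1/p)$. This gives the stated bound.
\end{proof}

\section{Conclusion}

In threshold networks, logarithmically many contexts identify the model, while nonadaptive learning from polynomially many samples takes about $\sqrt p$. Above that number, covariance matrices and least squares suffice, even with latent confounding and feedback. Below it, the optimal sample size grows exponentially in $\sqrt p/k$, up to logarithmic factors in the exponent.

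Our lower bounds concern the worst case, and use dense networks. For polynomially bounded weights they require on/off values. This is no restriction for threshold activations, but we do not know the answer for graded interventions on a smooth activation with polynomially bounded weights and confounded noise.

The exponents in Theorem~\ref{thm:main} differ by a factor of order $\log^2p$. It remains open to close this gap, to attain the upper bound in time polynomial in the sample size, and to treat unknown activations or interactions among parents.

\end{document}
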